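# A Simple ln k + 3 Approximation for Node Weighted Steiner Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Guha and Khuller showed that the node weighted Steiner tree problem with $k$ terminals can be approximated within a factor approaching $1.35\ln k$. Their algorithm chooses among several generalizations of the spiders of Klein and Ravi. We give a short, self-contained proof of a stronger bound, with no spiders, matchings or contractions.

Our algorithm buys one vertex at a time, choosing the vertex that shortens a minimum spanning tree on the terminals the most per unit of weight. On undirected graphs with nonnegative weights it has approximation factor $\ln k+3$. This gives a factor of $(1+\epsilon)\ln k$ for every fixed $\epsilon>0$ and all $k\ge3$, and the leading constant is best possible unless P = NP. The same greedy rule leads to a factor of $\ln n+6$ for minimum weight connected dominating sets in $n$-vertex graphs.

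## 1. Introduction

An instance of the node weighted Steiner tree problem consists of a connected undirected graph $G=(V,E)$, nonnegative vertex weights $w$, and a set $S$ of $k$ terminals. The goal is a tree of least total weight that contains $S$. Edge weights can be accommodated by subdividing edges. The problem contains set cover, so for every fixed $\epsilon>0$ it is NP-hard to approximate within $(1-\epsilon)\ln k$ [2, 3].

Klein and Ravi [6] obtained a factor of $2\ln k$ by repeatedly contracting a spider of minimum ratio. Guha and Khuller [4] reduced this to $1.5\ln k$ using branch-spiders, which they find by weighted matching. Their main theorem is a factor of $1.35(1+\epsilon)\ln k$. For this they introduce bramble-spiders, approximate the best one, guess the optimal weight, and choose among four kinds of candidates in each iteration. To our knowledge, this is the best leading constant previously proved for general weights.

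All three algorithms measure progress by the number of terminals that remain. We measure it by the length of a minimum spanning tree on the terminals, with the vertices bought so far counted as free. This gives a factor of $\ln k+3$. The proof rests on one observation. If the terminals of an optimal tree are listed in depth-first order, then the paths between consecutive terminals weigh at most twice the optimum, provided that the topmost vertex of each path is not counted.

The ingredients have precedents. Touring an optimal tree is the classical analysis of the spanning tree heuristic for edge weights [7]. Greedily shortening a spanning tree is the idea of the iterated 1-Steiner heuristic of Kahng and Robins [5] and of Zelikovsky's relative greedy algorithm [11]. Our Lemma 3.3 is the standard estimate for such algorithms (see also Wolsey [10]).

The closest structural idea is due to Naor, Panigrahi and Singh [9]. For the online problem, they connect each terminal to an earlier one by a path with one vertex exempted from its cost, losing a factor $O(\log k)$. That approach was developed further in [1]. Koutsoutis, Lerner, Levin and Yu [8] recently gave a simple $O(\log k)$ LP rounding algorithm which, like ours, first makes some vertices free and then adds shortest paths. Our contribution is Lemma 3.2, which combines exempted vertices with a spanning tree potential so that only an additive constant is lost in the approximation factor.

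Section 2 records a fact about minimum spanning trees. Section 3 gives the algorithm and its analysis. Section 4, which is not needed for the main theorem, improves the corresponding bound of [4] for connected dominating sets. We do not treat the 0-1 proper functions that are also studied in [4].

## 2. Preliminaries

We assume that $k\ge2$. Every solution pays for the terminals, so we may give them weight zero. We write $w(A)$ for the total weight of the vertices of a set or subgraph $A$, and $X+v$ for $X\cup\{v\}$. The weight of an optimal solution is denoted by $\mathrm{OPT}$.

**Definition 1:** For $X\subseteq V$, let $d_X(s,t)$ be the minimum of $w(P\setminus X)$ over all $s$–$t$ paths $P$ in $G$. Let $M(X)$ be the length of a minimum spanning tree of the complete graph on $S$ with edge lengths $d_X$.

The vertices of $X$ are free in $d_X$, but they do not become terminals. Replacing each edge of the spanning tree by its path gives a connected subgraph that contains $S$ and has weight at most $w(X)+M(X)$.

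**Definition 2:** Fix any numbering $t_1,\dots,t_k$ of the terminals. Let $H_\tau$ be the graph on $S$ whose edges are the pairs with $d_X\le\tau$. For $i\ge 2$, let $b_i(X)$ be the least $\tau$ for which the component of $t_i$ in $H_\tau$ contains a terminal of smaller index.

Enlarging $X$ cannot increase any distance, so it cannot increase $b_i(X)$. Also $b_i(X)\le d_X(t_{i-1},t_i)$. The following identity is folklore.

**Lemma 2.1:** *For every numbering of the terminals, $M(X)=\sum_{i=2}^k b_i(X)$.*

*Proof:* Run Kruskal's algorithm, and call the terminal of smallest index in a component its leader. Each accepted edge deposes exactly one leader, and each of $t_2,\dots,t_k$ is deposed exactly once. When all edges of length at most $\tau$ have been scanned, the components are those of $H_\tau$. Hence the edge that deposes $t_i$ has length $b_i(X)$. □

## 3. Algorithm for Node Weighted Steiner Trees

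We state the greedy rule for an arbitrary function $\Phi$ on sets of vertices, since it is used again in Section 4.

**Procedure Greedy($\Phi$)**

Start with $X=\{v: w(v)=0\}$. As long as some $v\notin X$ has ratio
$$\frac{\Phi(X)-\Phi(X+v)}{w(v)}$$
greater than 1, add to $X$ a vertex of largest ratio. Return $X$.

**Node Steiner Tree Algorithm**

**Step 1.** Compute $X=\mathrm{Greedy}(M)$.

**Step 2.** Find a minimum spanning tree on $S$ under $d_X$, replace its edges by their paths, and output a spanning tree of the union of these paths.

There are at most $|V|$ iterations, and each evaluates $M$ at most $|V|+1$ times. An evaluation takes $k$ shortest path computations and one spanning tree computation, so the running time is polynomial.

### 3.1. Proof of Approximation Factor

**Theorem 3.1:** *The algorithm outputs a Steiner tree of weight at most $(\ln k+3)\,\mathrm{OPT}$.*

We first show that the vertices of an optimal tree, each bought on its own, together save nearly all of $M(X)$.

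**Lemma 3.2:** *Let $T$ be an optimal Steiner tree. For every $X\subseteq V$,*
$$\sum_{v\in T}\bigl(M(X)-M(X+v)\bigr)\ \ge\ M(X)-2\,\mathrm{OPT}.$$

*Proof:* Root $T$ anywhere, and number the terminals in the order in which a depth-first search first visits them. For $i\ge2$, let $P_i$ be the path in $T$ from $t_{i-1}$ to $t_i$, and let $a_i$ be its vertex closest to the root.

If $v\in P_i-a_i$, then $P_i$ uses the edge from $v$ to its parent, so exactly one of $t_{i-1},t_i$ lies in the subtree of $v$. The terminals in that subtree are numbered consecutively, so this happens for at most two values of $i$. Since $b_i(X+a_i)\le d_{X+a_i}(t_{i-1},t_i)\le w(P_i-a_i)$, we get
$$\sum_{i=2}^k b_i(X+a_i)\ \le\ \sum_{i=2}^k w(P_i-a_i)\ \le\ 2\,\mathrm{OPT}.$$
Now expand $M$ by Lemma 2.1. All the resulting terms are nonnegative, so for each $i$ we may keep only the term $v=a_i$:
$$\begin{aligned}
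\sum_{v\in T}\bigl(M(X)-M(X+v)\bigr)
&=\sum_{i=2}^k\sum_{v\in T}\bigl(b_i(X)-b_i(X+v)\bigr)\\
&\ge\sum_{i=2}^k\bigl(b_i(X)-b_i(X+a_i)\bigr)\ \ge\ M(X)-2\,\mathrm{OPT}.\qquad\square
\end{aligned}$$

What remains is the usual set cover calculation.

**Lemma 3.3:** *Let $T\subseteq V$, $W=w(T)$ and $k\ge1$. Suppose that for every $X\subseteq V$,*

*(a) $0\le\Phi(X)\le kW$, and*

*(b) $\sum_{v\in T}\bigl(\Phi(X)-\Phi(X+v)\bigr)\ge\Phi(X)-2W$.*

*Then Greedy($\Phi$) returns a set $X$ with $\Phi(X)\le3W$ and $w(X)+\Phi(X)\le(\ln k+3)W$.*

*Proof:* If $W=0$, then $\Phi$ is identically zero and nothing is added. Otherwise scale $w$ and $\Phi$ so that $W=1$. If $\rho\ge1$ and all current ratios are at most $\rho$, then (b) gives
$$\Phi(X)-2\ \le\ \rho\, w(T)\ =\ \rho .$$
At termination we may take $\rho=1$, so the final value $z$ of $\Phi$ is at most 3.

Now consider an iteration that lowers $\Phi$ from $y$ to $y'$. By the same inequality, the chosen vertex has ratio at least $\max(1,y-2)$. Its weight is therefore at most
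$$\frac{y-y'}{\max(1,y-2)}\ \le\ \int_{y'}^{y}\frac{dx}{\max(1,x-2)}.$$
The integral of the same function over $[0,z]$ equals $z$. These intervals do not overlap, and by (a) they lie in $[0,k+2]$. Hence
$$w(X)+\Phi(X)\ \le\ \int_0^{k+2}\frac{dx}{\max(1,x-2)}\ =\ 3+\ln k.\qquad\square$$

*Proof:* (Of Theorem 3.1) Apply Lemma 3.3 with $\Phi=M$ and $T$ an optimal tree. Any two terminals are at distance at most $\mathrm{OPT}$, which gives (a). Condition (b) is Lemma 3.2. The output weighs at most $w(X)+M(X)\le(\ln k+3)\,\mathrm{OPT}$. □

The main theorem of [4] is contained in the case $\epsilon=0.35$ of the next statement. (For $k=2$ a shortest path is optimal.)

**Corollary 3.4:** *For every fixed $\epsilon>0$, there is a polynomial time algorithm with approximation factor $(1+\epsilon)\ln k$ for all $k\ge3$.*

*Proof:* If $\ln k\ge3/\epsilon$, use Theorem 3.1. Otherwise $k$ is bounded by a constant, and we solve the problem exactly. For each set $B$ of at most $k$ vertices, expand a minimum spanning tree on $S\cup B$ under $d_B$ into paths, and keep the lightest result.

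An optimal tree whose leaves are all terminals has fewer than $k$ vertices of degree at least three. When $B$ is the set of these vertices, the tree splits into internally disjoint paths that form a spanning tree on $S\cup B$. Its length under $d_B$ is at most $\mathrm{OPT}-w(B)$, so this choice of $B$ yields an optimal solution. □

## 4. Application to Connected Dominating Sets

A connected dominating set (CDS) is a set of vertices that induces a connected subgraph and contains a neighbor of every vertex outside it. In this section $G$ is connected and has $n\ge2$ vertices, $T$ is a CDS of minimum weight, and $\mathrm{OPT}=w(T)$. Guha and Khuller [4] gave a factor approaching $1.35\ln n$ for this problem.

**Theorem 4.1:** *For nonnegative vertex weights, a CDS of weight at most $(\ln n+6)\,\mathrm{OPT}$ can be found in polynomial time.*

Following [4], the *pieces* of a set $B$ are the components of $G[B]$ and the single vertices that are neither in $B$ nor adjacent to it. Let $p(B)$ be their number. Then $1\le p(B)\le n$, and $p(B)=1$ exactly when $B$ is a CDS.

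A vertex $v\notin B$ *touches* a piece if the piece contains $v$ or a neighbor of $v$. It touches some number $m\ge1$ of pieces. Adding $v$ to $B$ replaces these by a single component and leaves the others unchanged, so $p(B)-p(B+v)=m-1$. In particular, $p$ is nonincreasing.

Let $V_\tau=\{v:w(v)\le\tau\}$, and define
$$\Phi(X)=\int_0^\infty\bigl(p(X\cup V_\tau)-1\bigr)\,d\tau .$$
The integrand is a step function that changes only at vertex weights, so $\Phi$ can be computed in polynomial time.

**Lemma 4.2:** *The function $\Phi$ satisfies the hypotheses of Lemma 3.3 with $k=n$.*

*Proof:* For $\tau\ge\mathrm{OPT}$ we have $T\subseteq V_\tau$, so the integrand vanishes. This gives (a). For (b), we claim that every set $B$ satisfies
$$\sum_{v\in T}\bigl(p(B)-p(B+v)\bigr)\ \ge\ p(B)-1-|T\setminus B|.$$
If $T\subseteq B$, both sides are zero. Otherwise every piece is touched by a vertex of $T\setminus B$. For an undominated vertex this holds because $T$ is dominating. For a component $C$ it holds because $G[C\cup T]$ is connected and larger than $C$. Summing $m-1$ over $T\setminus B$ proves the claim.

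Now put $B=X\cup V_\tau$ and integrate. Since $\int_0^\infty|T\setminus V_\tau|\,d\tau=\mathrm{OPT}$, we obtain (b). □

**Lemma 4.3:** *If $p(X)>1$, there is a set $Y$ of at most two vertices with $p(X\cup Y)<p(X)$ and $w(Y)\le2\bigl(\Phi(X)-\Phi(X\cup Y)\bigr)$.*

*Proof:* Let $\tau\ge0$ be least with $p(X\cup V_\tau)<p(X)$. We claim that some $Y\subseteq V_\tau$ with $|Y|\le2$ has $p(X\cup Y)<p(X)$.

Suppose not. Then each $v\in V_\tau\setminus X$ touches exactly one piece $\pi(v)$ of $X$. Two adjacent such vertices touch the same piece, since otherwise adding both would lower $p$. For $v\in X$, let $\pi(v)$ be its component in $G[X]$. Then $\pi$ is constant on each component of $G[X\cup V_\tau]$, so there are at least as many such components as there are pieces in the image of $\pi$. Every other piece of $X$ is a vertex that remains undominated. Thus $p(X\cup V_\tau)\ge p(X)$, a contradiction.

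For this $Y$ and every $0\le\sigma<\tau$,
$$p(X\cup Y\cup V_\sigma)\ \le\ p(X\cup Y)\ <\ p(X)\ =\ p(X\cup V_\sigma).$$
The integrand does not increase elsewhere, so adding $Y$ lowers $\Phi$ by at least $\tau\ge w(Y)/2$. □

*Proof:* (Of Theorem 4.1) Compute $X=\mathrm{Greedy}(\Phi)$. Then repeatedly add a set $Y$ as in Lemma 4.3, found by enumeration. After fewer than $n$ additions we have a CDS. The added weight is at most $2\Phi(X)$, so by Lemmas 4.2 and 3.3 the total is at most
$$\bigl(w(X)+\Phi(X)\bigr)+\Phi(X)\ \le\ (\ln n+6)\,\mathrm{OPT}.\qquad\square$$

Solving the instances with $\ln n<6/\epsilon$ by exhaustive search gives a factor of $(1+\epsilon)\ln n$ for every fixed $\epsilon>0$ and all $n\ge3$.

## References

[1] S. Borst, M. Eliáš and M. Venzin. Stronger adversaries grow cheaper forests: online node-weighted Steiner problems. *SODA*, 2025. arXiv:2410.18542.

[2] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

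[3] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM* 45 (1998), 634–652.

[4] S. Guha and S. Khuller. Improved methods for approximating node weighted Steiner trees and connected dominating sets. *Information and Computation* 150 (1999), 57–74.

[5] A. B. Kahng and G. Robins. A new class of iterative Steiner tree heuristics with good performance. *IEEE Transactions on Computer-Aided Design* 11 (1992), 893–902.

[6] P. Klein and R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. *Journal of Algorithms* 19 (1995), 104–115.

[7] L. Kou, G. Markowsky and L. Berman. A fast algorithm for Steiner trees. *Acta Informatica* 15 (1981), 141–145.

[8] J. Koutsoutis, J. Lerner, R. Levin and J. Yu. Stochastic gradient meets randomized rounding: new algorithms for node-weighted Steiner problems. arXiv:2608.06807, 2026.

[9] J. Naor, D. Panigrahi and M. Singh. Online node-weighted Steiner tree and related problems. *FOCS*, 2011.

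[10] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* 2 (1982), 385–393.

[11] A. Zelikovsky. Better approximation bounds for the network and Euclidean Steiner tree problems. Technical Report CS-96-06, University of Virginia, 1996.
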